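# Deterministic Discounted Systems with Linear Optimal Values Are Exponentially Hard to Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning in deterministic systems whose optimal action-value function is linear in $d$ known features. For finite horizons, Wen and Van Roy gave a learner that is suboptimal in at most $d$ episodes, and they conjectured a similar guarantee under discounting. We disprove this conjecture. With $A$ actions and effective horizon $H=1/(1-\gamma)$, finding one near-optimal action takes $2^{\Omega(\min\{d,A,H\})}$ queries, even with a simulator, known transitions and noiseless rewards. We also give an algorithm that makes $\binom{d+A}{A}+O(Ad\log(H/\epsilon))$ queries, and we show that $\binom{d+A}{A}^{1-o(1)}$ are necessary when $A=o(d)$ and $H\ge 2d^2/A$. For finite horizons with random rewards, the same construction raises the dimension exponent in the few-actions lower bound of Weisz, Szepesvári and György from $d^{1/4}$ to $d$.

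## 1 Introduction

Reinforcement learning in large state spaces relies on compact representations of value functions. The simplest assumption of this kind is that the optimal action-value function $Q^*$ is a linear combination of $d$ known features. In stochastic environments, this assumption does not permit learning from polynomially many samples [16, 17, 14].

Deterministic systems are the classical exception. Wen and Van Roy [18] proved that, with a finite horizon, optimistic constraint propagation is suboptimal in at most $d$ episodes, however many states and actions there are. For general function classes, the eluder dimension replaces $d$. In their concluding remarks they conjectured that similar bounds hold for discounted deterministic systems, with $1/(1-\gamma)$ in the role of the horizon. Truncating the discounted problem does not settle this, because the truncated value functions need not be linear. This leaves the following question: *can a deterministic discounted system with linear $Q^*$ be solved from polynomially many observations?*

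A negative answer faces two obstacles. First, the known adaptive lower bounds use randomness to conceal information. Those of [16, 17] make the informative rewards Bernoulli variables with exponentially small means, and they fail once the means are observed. Second, without noise, any dependence of the value on the unknown parameter must be passed on to the next state, where it is multiplied by $1/\gamma$. Features must stay bounded, so this growth has to be cancelled whichever action the learner takes.

**Contribution.** We answer the question in the negative and nearly determine the query complexity.

1. Every learner needs $\exp(\Omega(\min\{d,A,H\log(2+A/H)\}))$ queries, once $H$ exceeds a universal constant. The exponent is tight up to a factor $O(\log(dH))$.
2. We give an algorithm whose query count is $\binom{d+A}{A}$ plus a term logarithmic in the horizon and accuracy. A second lower bound nearly matches it. For fixed $A\ge2$ and $d^2\le H\le 2^d$, the complexity is $\widetilde\Theta(d^A)$.
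3. The lower bounds extend to linear $V^*$, and to finite state spaces when $\gamma$ is a root of $1/2$. For finite horizon $L$, deterministic transitions and random rewards, they give $2^{\Omega(\min\{d,A,\sqrt L\})}$.

**Related Work.** The closest results concern deterministic systems, lower bounds for linear $Q^*$, and exact feedback.

*Deterministic systems.* Du et al. [6] obtained finite-horizon guarantees under approximate realizability and an action gap. Du et al. [5] proved exponential lower bounds for deterministic systems with misspecified features. Our instances are exactly realizable. Ke et al. [12] treat finite-horizon deterministic dynamics under the stronger assumption that every policy has linear values.

*Lower bounds for linear optimal values.* Weisz, Amortila and Szepesvári [16] proved an $e^{\Omega(d)}$ bound for discounted problems, using random rewards and exponentially many actions. Wang et al. [14] obtained a constant action gap using stochastic transitions. Weisz, Szepesvári and György [17] used polynomially many actions and random rewards to prove $2^{\Omega(\min\{d^{1/4},\sqrt L\})}$. Our discounted instances contain no noise and need only $O(d)$ actions for a $2^{\Omega(d)}$ bound.

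*Exact feedback.* Zanette [19] showed that bootstrapping can erase information even when rewards and transitions are observed exactly. His exponential bounds concern non-adaptive learners, and $d+1$ adaptive queries solve his linear-$Q^*$ instances. He also observed that the instances of [16] are not hard under exact feedback. Johnson et al. [10] proved that $\Omega(\log\log d)$ batches are necessary in this model, while $d$ adaptive queries suffice to evaluate a fixed policy. We show that no amount of adaptivity suffices for optimization under linear $Q^*$.

*Planning with few actions.* TensorPlan [15, 17] tolerates noise and uses $\mathrm{poly}((dH/\epsilon)^A)$ queries, with $H$ the horizon. Our algorithm takes from it the use of optimism and of a product of Bellman residuals over actions.

## 2 Problem Formulation

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the unit ball of $\mathbb R^d$, and $\mathbf 1_T$ for the indicator vector of $T$. Logarithms are natural unless a base is shown.

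A deterministic system has a state space $\mathcal S$, a start state $\bar s$, actions $[A]$, a transition map $F:\mathcal S\times[A]\to\mathcal S$, and a reward function $r:\mathcal S\times[A]\to[0,1]$. Let $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. Writing $z$ for a state-action pair, $Q^*$ is the unique bounded solution of
$$Q^*(z)=r(z)+\gamma\max_a Q^*(F(z),a),\tag{1}$$
and $V^*(s)=\max_aQ^*(s,a)$. The learner knows a feature map $\phi:\mathcal S\times[A]\to\mathbb B$. We put $Q_\theta(z)=\langle\phi(z),\theta\rangle$ and assume $d,A\ge2$ throughout.

**Assumption 1 (Realizability).** $Q^*=Q_{\theta^*}$ for some $\theta^*\in\mathbb B$.

A query names any pair $z$ and returns $r(z)$ and $F(z)$ exactly. Queries may be randomized and fully adaptive. An action $a$ is *$\epsilon$-optimal* if $Q^*(\bar s,a)\ge V^*(\bar s)-\epsilon$.

**Definition 2.1 (Query complexity).** $N(d,A,H)$ is the least $n$ with the following property. For every $(\mathcal S,\bar s,\phi)$, some learner makes at most $n$ queries and, on every system satisfying Assumption 1, returns a $\frac1{10}$-optimal action with probability at least $2/3$.

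Queries can simulate online interaction, and an $\epsilon$-optimal trajectory begins with an $\epsilon$-optimal action. Lower bounds on $N$ therefore apply to online learning as well.

## 3 Preliminaries

### 3.1 Two Consequences of the Bellman Equation

A query at $z$ reveals the affine functions
$$\ell_{z,a}(\theta)=Q_\theta(z)-r(z)-\gamma Q_\theta(F(z),a),\qquad a\in[A].$$
Define
$$\delta_z(\theta)=\min_a\ell_{z,a}(\theta),\qquad P_z(\theta)=\prod_a\ell_{z,a}(\theta).$$
The function $\delta_z$ is concave and $2$-Lipschitz, and $P_z$ is a polynomial of degree at most $A$. By (1), both vanish at $\theta^*$. Each query thus supplies a convex constraint $\delta_z\ge0$ and an algebraic constraint $P_z=0$. The first is familiar from approximate linear programming [3], and the second from [15].

### 3.2 Hidden Rewards

**Definition 3.1.** A *$p$-hidden family* consists of a fixed $(\mathcal S,\bar s,F,\phi)$, a reward function $r_0$, and a random reward function $r_1$ with finitely many possible values, such that:

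- **(H1)** Assumption 1 holds for $r_0$ and for every value of $r_1$.
- **(H2)** Action $1$ is the only $\frac1{10}$-optimal action under $r_0$, and it is never $\frac1{10}$-optimal under $r_1$.
- **(H3)** $\Pr(r_1(z)\ne r_0(z))\le p$ for every pair $z$.

The randomness only selects an instance. Each instance is deterministic.

**Lemma 3.2.** If a $p$-hidden family exists, then $N\ge1/(3p)$, even for learners that know $F$.

*Proof.* Run an $n$-query learner on $r_0$ and on $r_1$ with the same random seed. The queries of the first run are independent of $r_1$. By (H3) and a union bound, the runs coincide with probability at least $1-np$. By (H2), a correct learner returns action $1$ with probability at least $2/3$ in the first run and at most $1/3$ in the second. Hence $np\ge1/3$. ∎

## 4 Main Results

### 4.1 Algorithm

The algorithm estimates $Q^*(\bar s,a)$ for each action in turn. It keeps a set $\mathcal Z$ defined by algebraic constraints and a set $\mathcal C$ defined by convex constraints.

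> **Algorithm 1.** Input: $\epsilon\in(0,1)$. Set $\nu=\epsilon/(10H)$ and $\mathcal Z=\mathbb B$.
>
> For each $a\in[A]$, set $\mathcal C=2\mathbb B$ and repeat the following stages.
>
> **Stage 1: optimistic parameter.** Choose $\theta\in\mathcal Z$ maximizing $Q_\theta(\bar s,a)$, and let $U_a$ be the maximum.
>
> **Stage 2: competing parameter.** Intersect $\mathcal C$ with $\{x:Q_x(\bar s,a)\le U_a-\epsilon/2\}$. If $\mathrm{vol}(\mathcal C)<\mathrm{vol}(\nu\mathbb B)$, move to the next action. Otherwise let $\bar\theta$ be the centroid of $\mathcal C$.
>
> **Stage 3: query.** Let $\Delta=\sup_zQ_{\theta-\bar\theta}(z)$. Query a pair $z$ with $Q_{\theta-\bar\theta}(z)\ge(1-\frac1{2H})\Delta$.
>
> **Stage 4: elimination.** If $\delta_z(\theta)>0$, intersect $\mathcal Z$ with $\{P_z=0\}$. Otherwise intersect $\mathcal C$ with $\{\delta_z\ge-2\nu\}$.
>
> Return an action maximizing $U_a$.

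**Remark 4.1.** TensorPlan looks for a violated constraint by following trajectories. Algorithm 1 finds one with a single query, at a pair where two candidates disagree most. This makes its dependence on $H$ additive and logarithmic. We bound only its number of queries and do not claim computational efficiency.

### 4.2 Query Complexity Guarantees

Let
$$\mu=\min\{d,\;A,\;H\log(2+A/H)\}.$$

**Theorem 4.2 (Lower bounds).** There are universal constants $c,C,H_0>0$ for which the following hold, even if the learner knows the transitions.

(i) If $H\ge H_0$, then $N(d,A,H)\ge\frac16e^{c\mu}$.

(ii) If $A\le d$ and $H\ge2d^2/A$, then
$$N(d,A,H)\ge\frac16\left(\frac{d}{CA\log(ed/A)}\right)^{A}.$$

**Theorem 4.3 (Upper bound).** Under Assumption 1, Algorithm 1 always returns an $\epsilon$-optimal action, and its number of queries is at most
$$\binom{d+A}{A}+3Ad\log\frac{20H}{\epsilon}.$$

**Corollary 4.4 (Tightness).**

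(i) If $H\ge H_0$, then $c\mu-\log6\le\log N\le O(\mu\log(dH))$.

(ii) If $A=o(d)$ and $2d^2/A\le H\le2^d$, then $\binom{d+A}{A}^{1-o(1)}\le N\le O\big(\binom{d+A}{A}\big)$. For fixed $A$, this sharpens to $N=\widetilde\Theta(d^A)$.

In particular, $A=H=d$ gives $N=2^{\Theta(d)}$. The discount need not tend to one: $H=H_0$ and $A=2^d$ also give $N=2^{\Theta(d)}$.

The same instances rule out polynomial regret bounds. Consider an online learner that is restarted at $\bar s$ every $\tau$ steps. On the $p$-hidden family of Appendix B, with probability at least $1-np$, its discounted return is at most $1/4$ in every episode completed within $n$ steps. An optimal policy earns at least $1/2-\gamma^\tau$ per episode, and $p$ is exponentially small in $\mu$. Thus neither the regret bound nor the sample complexity bound of [18] extends to discounting.

**Theorem 4.5 (Extensions).** After adjusting the universal constants, the following hold.

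(i) Theorem 4.2 remains true if $V^*$, in place of $Q^*$, is assumed linear in state features, with the same norm bounds.

(ii) If $\gamma=2^{-1/J}$ for an integer $J$, Theorem 4.2 holds for finite state spaces, with $8d^2/A$ replacing $2d^2/A$.

(iii) Consider undiscounted problems with horizon $L$, deterministic transitions, random rewards in $[0,1]$, and either linear $Q^*$ or linear $V^*$. Every learner needs at least $\frac16\exp(c\min\{d,A,\sqrt L\})$ queries. If $A\le d$ and $L\ge1+2d^2\log d$, the bound of Theorem 4.2(ii) also holds.

Part (iii) shows that the factor $d^{\Omega(A)}$ in TensorPlan's guarantee is necessary for $A\le\sqrt d$. Our bounds leave a factor $\log(dH)$ in the exponent in Corollary 4.4(i), and a factor $O(\log(ed/A))^A$ in the regime of Corollary 4.4(ii).

## 5 Proof Outline

**Proof Structure.** Step 1 constructs a subspace with two complementary properties. Step 2 turns it into a hidden family. Step 3 chooses parameters to obtain the lower bounds, and Step 4 analyzes Algorithm 1.

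**Overview of Step 1.** We need a subspace in which every vector has many substantially positive coordinates. It must also contain a rich family of vectors that attain their minimum on most coordinates.

**Lemma 5.1.** There is a universal constant $C_0$ with the following property. Let $1\le q\le M$ be integers such that
$$\beta:=C_0\,\frac qM\log\frac{eM}{q}\le\frac12 .$$
Then there are a subspace $E\subset\mathbb R^M$, with a rational basis and $\dim E\le M-2$, and a finitely supported random vector $\xi\in E$, such that:

(a) every $w\in E$ has at least $q$ coordinates that are at least $\frac{\sqrt q}{M}\|w\|$;

(b) $\xi_i\ge-1$ for all $i$, and $\|\xi\|\le M/\sqrt q$;

(c) $\Pr(\xi_i>-1\text{ for all }i\in I)\le2\beta^{|I|}$ for every $I\subset[M]$.

Property (a) is a quantitative form of the neighborliness used in nonnegative sparse recovery [4]. The proof is in Appendix A.

**Overview of Step 2.** The states are the points of the unit ball of $E$. In the simplest case, an action picks one of the $q$ largest coordinates $i$ of the state $w$ and moves to
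$$w'=(w-\eta\Pi e_i)/\gamma,$$
where $\Pi$ projects onto $E$ and $\eta$ is a step size. By (a), every action offsets the division by $\gamma$ enough to stay in the ball.

For a suitable affine function $f$ of $\langle w,\xi\rangle$, the difference $f(w)-\gamma f(w')$ is proportional to $1+\xi_i$. By (b), the Bellman equation then holds with zero reward whenever some available coordinate has $\xi_i=-1$. By (c), at any fixed state this fails with exponentially small probability. To shorten the horizon, we let one action move $t$ coordinates at once.

**Proposition 5.2.** Let $B,t\ge1$ and $M$ be integers with $q:=B(2t-1)\le M\le d$. Suppose that
$$\beta\le\tfrac12,\qquad A\ge B\,4^{t-1},\qquad H\ge\max\{4,\;2M^2/(tq)\}.$$
Then a $p$-hidden family exists with $p=2\,(4^{t-1}\beta^t)^B$.

The proof is in Appendix B.

**Overview of Step 3.** Taking $M$ proportional to $q$ gives $p\le2e^{-tB}$, which leads to Theorem 4.2(i). Taking $t=1$, $B=A$ and $M=d$ gives Theorem 4.2(ii).

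**Overview of Step 4.** At the queried pair, the Bellman residual of $\theta$ exceeds that of $\bar\theta$. So either we obtain a polynomial independent of all earlier ones, or we cut off the centroid of $\mathcal C$. A dimension count bounds the first kind of step, and a volume argument bounds the second. Steps 3 and 4 are carried out in Appendix C, and Theorem 4.5 is proved in Appendix D.

## References

[1] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 2008.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.

[3] D. de Farias, B. Van Roy. The linear programming approach to approximate dynamic programming. *Operations Research*, 2003.

[4] D. Donoho, J. Tanner. Sparse nonnegative solution of underdetermined linear equations by linear programming. *PNAS*, 2005.

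[5] S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

[6] S. Du, J. Lee, G. Mahajan, R. Wang. Agnostic Q-learning with function approximation in deterministic systems. *NeurIPS*, 2020.

[7] A. Garnaev, E. Gluskin. The widths of a Euclidean ball. *Doklady Akademii Nauk SSSR*, 1984.

[8] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 1960.

[9] D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.

[10] E. Johnson, C. Pike-Burke, P. Rebeschini. Sample-efficiency in multi-batch reinforcement learning: The need for dimension-dependent adaptivity. *ICLR*, 2024.

[11] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izvestiya Akademii Nauk SSSR*, 1977.

[12] Y. Ke, Z. Zhang, R. Wang. Frozen policy iteration: Computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. arXiv:2603.00716, 2026.

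[13] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[14] Y. Wang, R. Wang, S. Kakade. An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. *NeurIPS*, 2021.

[15] G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang, C. Szepesvári. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. *COLT*, 2021.

[16] G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.

[17] G. Weisz, C. Szepesvári, A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*, 2022.

[18] Z. Wen, B. Van Roy. Efficient reinforcement learning in deterministic systems with value function generalization. *Mathematics of Operations Research*, 2017.

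[19] A. Zanette. Exponential lower bounds for batch reinforcement learning: Batch RL can be exponentially harder than online RL. *ICML*, 2021.

## A Proof of Lemma 5.1

Let $C_1,C_2$ be the constants in Facts E.1 and E.2. Set
$$C_0=330\,C_1C_2,\qquad m=\lceil32\,C_1q\log(eM/q)\rceil,\qquad k=C_2m .$$
Then $q\le m\le k\le\beta M/10\le M/20$. Let $G\in\mathbb R^{m\times M}$ have independent standard Gaussian entries, with columns $g_1,\dots,g_M$.

**The kernel.** Since $m\ge q$, we have $C_1\log(eM/m)/m\le1/(32q)$. By Fact E.1, with probability at least $9/10$,
$$\operatorname{rank}G=m\quad\text{and}\quad\|w\|_1>4\sqrt q\,\|w\|\ \text{ for all nonzero }w\in\ker G.\tag{2}$$

**Good sets.** For $S\subset[M]$ of size $k$, let $y_S=\frac1{M-k}\sum_{i\notin S}g_i$. Call $S$ *good* if
$$\min_{\|u\|=1}\ \max_{i\in S}\ \langle u,g_i-y_S\rangle>0.\tag{3}$$
By separation, (3) implies $y_S\in\operatorname{conv}\{g_i:i\in S\}$.

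Fix $S$. Since $\mathbb E\|y_S\|^2=m/(M-k)\le1/19$, we have $\|y_S\|\le1$ with probability at least $9/10$. In that case each half-space $\{x:\langle u,x-y_S\rangle>0\}$ has Gaussian measure at least $\Pr(\mathcal N(0,1)>1)>1/7$. The columns indexed by $S$ are independent of $y_S$, so Fact E.2 shows that $S$ is good with probability at least $4/5$. By Markov's inequality, with probability at least $3/5$, at least half of all $k$-subsets are good.

Some matrix therefore satisfies (2) and has at least half of its $k$-subsets good. These conditions are open in $G$. For (3) this follows from continuity. For (2) it follows from compactness of $\{w:\|w\|=1,\ \|w\|_1\le4\sqrt q\}$. We may thus fix such a $G$ with rational entries, and define
$$E=\Big\{w\in\ker G:\ \sum_iw_i=0\Big\}.$$
This subspace has a rational basis, and $\dim E\le M-m\le M-2$.

**Property (a).** Let $w\in E$ be a unit vector, and let $w_{(q)}$ be its $q$-th largest coordinate. Its coordinates sum to zero, so by (2) its positive coordinates sum to $\|w\|_1/2\ge2\sqrt q$. The $q$ largest coordinates contribute at most $\sqrt q$ to this sum. The others contribute at most $M\max\{w_{(q)},0\}$. Hence $w_{(q)}\ge\sqrt q/M$, and (a) follows by scaling.

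**Properties (b) and (c).** Draw $S$ uniformly from the good sets, and write $y_S=\sum_{i\in S}\alpha_ig_i$ with $\alpha$ a probability vector fixed for each $S$. Put
$$\xi_i=(M-k)\alpha_i\quad(i\in S),\qquad\xi_i=-1\quad(i\notin S).$$
Then $G\xi=0$ and $\sum_i\xi_i=0$, so $\xi\in E$. Clearly $\xi_i\ge-1$. Applying (a) to $-\xi$ gives an index $i$ with $\frac{\sqrt q}M\|\xi\|\le-\xi_i\le1$, which proves (b).

Finally, $\xi_i>-1$ exactly when $i\in S$. A uniform $k$-subset contains $I$ with probability at most $(k/M)^{|I|}\le\beta^{|I|}$. Conditioning on goodness at most doubles this probability, which proves (c). ∎

## B Proof of Proposition 5.2

Take $E$ and $\xi$ from Lemma 5.1. Let $\Pi$ be the orthogonal projection onto $E$, and let $W=\{w\in E:\|w\|\le1\}$. Set
$$\eta=\sqrt{(1-\gamma^2)/t}.$$
The assumption on $H$ gives $\gamma\ge3/4$ and $\eta^2\le2/(Ht)\le q/M^2$. Hence
$$\eta\le\sqrt q/M,\qquad\eta\|\xi\|\le1.\tag{4}$$

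**Transitions.** The state space is $W\cup\{\bar s,\bot\}$, where $\bot$ is absorbing. At $\bar s$, action $1$ leads to $\bot$ and every other action leads to $0\in W$.

For $w\in W$, list the indices of its $q$ largest coordinates, breaking ties by index. Split the list into $B$ consecutive blocks of size $2t-1$. Let $\mathcal T(w)$ be the family of $t$-element sets contained in a single block. It has $B\binom{2t-1}{t}\le B4^{t-1}\le A$ members, so we can fix a surjection from $[A]$ onto it. An action assigned to $T$ leads to
$$w_T=\frac{w-\eta\Pi\mathbf 1_T}{\gamma}.$$

We check that $w_T\in W$. By Lemma 5.1(a) and (4), $w_i\ge\eta\|w\|$ for every $i\in T$. Since $\Pi w=w$,
$$\|w-\eta\Pi\mathbf 1_T\|^2\le\|w\|^2-2t\eta^2\|w\|+t\eta^2\le\max\{t\eta^2,\,1-t\eta^2\}.\tag{5}$$
The second inequality uses convexity in $\|w\|\in[0,1]$. The right side equals $\max\{1-\gamma^2,\gamma^2\}=\gamma^2$, as required. The transitions do not depend on $\xi$.

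**Rewards.** For $w\in W$, define
$$f(w)=\frac12+\frac{\eta}{2(1+\gamma)}\langle w,\xi\rangle .$$
By (4), $|f(w)-\frac12|\le\frac27$, so $0<f(w)<1$. Since $\xi\in E$ and $\eta^2/(1+\gamma)=(1-\gamma)/t$,
$$f(w)-\gamma f(w_T)=\frac{1-\gamma}2+\frac{\eta^2}{2(1+\gamma)}\sum_{i\in T}\xi_i=\frac{1-\gamma}{2t}\sum_{i\in T}(1+\xi_i).\tag{6}$$
Let
$$\rho(w)=f(w)-\gamma\max_{T\in\mathcal T(w)}f(w_T).\tag{7}$$
By (6) and Lemma 5.1(b), $\rho(w)\ge0$. Also $\rho(w)\le f(w)<1$.

Identify $E$ isometrically with a subspace of $\mathbb R^{d-2}$. The table defines the features and rewards, and lists the resulting optimal values.

| Pair $z$ | $\phi(z)$ | $r_0(z)$ | $Q^*(z)$ under $r_0$ | $r_1(z)$ | $Q^*(z)$ under $r_1$ |
|---|---|---|---|---|---|
| $(\bar s,1)$ | $(1,0,0)$ | $1/4$ | $1/4$ | $1/4$ | $1/4$ |
| $(\bot,a)$ | $0$ | $0$ | $0$ | $0$ | $0$ |
| $F(z)=w\in W$ | $(0,1,w)/\sqrt2$ | $0$ | $0$ | $\rho(w)$ | $f(w)$ |

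**Verification of (H1).** Both listed value functions are bounded and satisfy (1). For the last row under $r_1$, equation (1) is exactly (7), and the other cases are immediate. They are therefore the optimal values. They equal $Q_\theta$ for
$$\theta=\Big(\tfrac14,\,0,\,0\Big)\qquad\text{and}\qquad\theta=\Big(\tfrac14,\ \tfrac1{\sqrt2},\ \tfrac{\eta}{\sqrt2(1+\gamma)}\,\xi\Big),$$
respectively. The squared norms are at most $\frac1{16}+\frac12+\frac8{49}<1$, and all features lie in $\mathbb B$.

**Verification of (H2).** Action $1$ has value $1/4$. Every other action at $\bar s$ has value $0$ under $r_0$ and value $f(0)=1/2$ under $r_1$.

**Verification of (H3).** Fix $w\in W$ and suppose $\rho(w)>0$. By (6), no set in $\mathcal T(w)$ consists entirely of indices with $\xi_i=-1$. Each block has size $2t-1$, so it contains at least $t$ indices with $\xi_i>-1$. There are at most $4^{(t-1)B}$ ways to choose $t$ indices from every block. By Lemma 5.1(c) and a union bound,
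$$\Pr(\rho(w)>0)\le4^{(t-1)B}\cdot2\beta^{tB}=p.\qquad∎$$

## C Proof of the Main Theorems

### C.1 Proof of Theorem 4.2

We always have $N\ge1$. Indeed, let all start actions terminate, and let exactly one of the first two pay reward $1$. A learner that makes no query cannot succeed with probability $2/3$ on both instances. Any claimed bound that is at most $1$ therefore holds trivially.

**Part (ii).** Set $C=2C_0$, $t=1$, $B=q=A$ and $M=d$. The claim becomes $N\ge\frac16(2\beta)^{-A}$, which is trivial if $\beta>1/2$. Otherwise Proposition 5.2 applies, because $H\ge2d^2/A\ge4$. It gives $p=2\beta^A$, and Lemma 3.2 yields $N\ge\frac16\beta^{-A}$.

**Part (i).** Fix a universal integer $D$ with $C_0\log(eD)/D\le1/(4e)$, and let $H_0=4D^2$. If $d<2D$, the claim is trivial for small enough $c$. Otherwise set
$$B=\Big\lfloor\min\Big\{A,\ \frac H{4D^2},\ \frac d{2D}\Big\}\Big\rfloor,\qquad t=\Big\lfloor\min\Big\{1+\log_4\frac AB,\ \frac d{2DB}\Big\}\Big\rfloor,\qquad M=Dq,$$
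where $q=B(2t-1)$. Then $B,t\ge1$, and
$$M\le2DBt\le d,\qquad B4^{t-1}\le A,\qquad\frac{2M^2}{tq}\le4D^2B\le H,\qquad\beta\le\frac1{4e}.$$
Proposition 5.2 gives $p\le2e^{-tB}$, so $N\ge\frac16e^{tB}$.

It remains to show $tB\ge c\mu$. If the minimum defining $B$ is attained by $A$ or by $d/(2D)$, then $B\ge\min\{A,d/(4D)\}$. Otherwise $H/(8D^2)\le B\le\min\{A,H\}$. In that case $4A/B\ge2+A/H$, and
$$tB\ge\frac12\min\Big\{\frac H{8D^2}\log_4\Big(2+\frac AH\Big),\ \frac d{2D}\Big\}.$$
Both cases give $tB\ge c\mu$ for a universal $c$. ∎

### C.2 Proof of Theorem 4.3

The set $\mathcal Z$ is compact and always contains $\theta^*$, so Stage 1 is well defined. For a fixed action, $U_a$ is nonincreasing and is at least $Q^*(\bar s,a)$. The set $\mathcal C$ is compact and convex.

**Each query makes progress.** Since $\bar\theta\in\mathcal C$, we have $\Delta\ge Q_{\theta-\bar\theta}(\bar s,a)\ge\epsilon/2$. At every state $s$,
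$$\max_{a'}Q_\theta(s,a')-\max_{a'}Q_{\bar\theta}(s,a')\le\Delta.$$
The queried pair therefore satisfies
$$\delta_z(\theta)-\delta_z(\bar\theta)\ge\Big(1-\frac1{2H}\Big)\Delta-\gamma\Delta=\frac\Delta{2H}\ge\frac\epsilon{4H}>2\nu.\tag{8}$$

Suppose first that $\delta_z(\theta)>0$. Then every factor of $P_z(\theta)$ is positive. All previously added polynomials vanish at $\theta$, so $P_z$ lies outside their span. Polynomials of degree at most $A$ in $d$ variables form a space of dimension $\binom{d+A}{A}$. This case occurs at most that many times in the entire run.

Suppose instead that $\delta_z(\theta)\le0$. By (8), $\delta_z(\bar\theta)<-2\nu$, so the updated convex set excludes the old centroid. By Fact E.3, its volume is at most $1-1/e$ times the old volume. The set starts as $2\mathbb B$, and queries stop once its volume is below that of $\nu\mathbb B$. For each action, the number of occurrences of this case is therefore at most
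$$1+\frac{d\log(2/\nu)}{\log(e/(e-1))}\le3d\log\frac{20H}\epsilon.$$

**Correctness.** When the loop for action $a$ ends, some point $x\in\theta^*+\nu\mathbb B$ lies outside $\mathcal C$. This point belongs to $2\mathbb B$. It also satisfies every constraint $\delta_z\ge-2\nu$, because $\delta_z$ is $2$-Lipschitz and vanishes at $\theta^*$. So it violates a Stage 2 constraint, and hence the last one, which is the strongest. Thus
$$Q^*(\bar s,a)+\nu\ge Q_x(\bar s,a)>U_a-\epsilon/2 .$$
It follows that $Q^*(\bar s,a)\le U_a\le Q^*(\bar s,a)+\epsilon$ for every $a$. A maximizer of $U_a$ is therefore $\epsilon$-optimal. ∎

### C.3 Proof of Corollary 4.4

**Part (i).** The lower bound is Theorem 4.2(i). For the upper bound, Theorem 4.3 gives $\log N=O(A\log(dH))$. We combine it with two standard enumeration arguments.

Let $\epsilon=1/10$ and $\tau=\lceil H\log(2/\epsilon)\rceil$. Suppose a list of length-$\tau$ trajectories from $\bar s$ contains the prefix of an $\epsilon/2$-optimal trajectory. Since $V^*\le1$, the best discounted return in the list is at least $V^*(\bar s)-\epsilon$. Rewards are nonnegative, so the first action of that trajectory is $\epsilon$-optimal.

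One such list consists of all $A^\tau$ action sequences. This gives
$$\log N=O(H\log A)=O\big(H\log(2+A/H)\log H\big).$$

Another consists of the greedy trajectories of the points of an $\epsilon/(4H)$-net of $\mathbb B$, of size at most $(1+8H/\epsilon)^d$. For the point nearest $\theta^*$, each greedy action loses at most $\epsilon/(2H)$ in $Q^*$. Its total discounted loss is thus at most $\epsilon/2$. This gives $\log N=O(d\log H)$.

The minimum of the three bounds is $O(\mu\log(dH))$.

**Part (ii).** For $2\le A\le d$ and $H\le2^d$, the second term in Theorem 4.3 is $O(Ad^2)=O\big(\binom{d+A}{A}\big)$. When $A=o(d)$, both $\binom{d+A}{A}$ and the bound in Theorem 4.2(ii) have logarithm $(1+o(1))A\log(d/A)$. For fixed $A$, the latter bound is $\Omega(d^A/\log^Ad)$. ∎

## D Proof of Theorem 4.5

The trivial cases are handled as in Appendix C.1.

**Part (i).** Keep the transitions and $r_0$ from Appendix B. Set $r_1(w,a)=\rho(w)$ for $w\in W$, and let $r_1=r_0$ at $\bar s$ and $\bot$. By (7), under $r_1$ we have $V^*(w)=f(w)$. The start actions other than action $1$ have value $\gamma/2\ge3/8$, so (H2) holds and $V^*(\bar s)=\gamma/2$.

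Give $\bar s$, $\bot$ and $w$ the features $(1,0,0)$, $0$ and $(0,1,w)/\sqrt2$. The parameters of Appendix B represent $V^*$ once the first coordinate of the second parameter is changed to $\gamma/2$. Its squared norm is at most $\frac14+\frac12+\frac8{49}<1$. The proof of (H3) and the parameter choices are unchanged.

**Part (ii).** We prove Proposition 5.2 with a finite state space, under the stronger condition $H\ge\max\{10,\,8M^2/(tq)\}$. The parameter choices of Appendix C.1, made with $H/4$ in place of $H$, then give the claim.

Keep $\eta$ as before. Now $2\eta\le\sqrt q/M$. For $0\le j<J$, let $\eta_j=\eta\gamma^{-j}\in[\eta,2\eta)$. The matrix $\Pi$ is rational, so $\Lambda=\Pi\mathbb Z^M$ is a discrete subgroup of $E$. Replace $W$ by the finite set
$$\{(j,w):\ 0\le j<J,\ \ w\in\eta_j\Lambda,\ \ \|w\|\le1\}.$$
Start actions other than action $1$ lead to $(0,0)$. At $(j,w)$, the action $T\in\mathcal T(w)$ leads to
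$$(j',w')=\big(j+1\bmod J,\ (w-\eta_j\Pi\mathbf 1_T)/\gamma\big).$$
We have $w'\in\eta_{j'}\Lambda$. For $j=J-1$, this uses $\gamma^{-J}=2$ and $2\Lambda\subset\Lambda$. Applying (5) with $\eta_j$ gives $\gamma^2\|w'\|^2\le\max\{4(1-\gamma^2),\gamma^2\}=\gamma^2$, since $\gamma\ge0.9$. The transition is thus well defined.

Let $(u_j)$ solve $u_j=\gamma u_{j'}+(1-\gamma)\gamma^{-j}/4$. Each $u_j$ is a weighted average of the numbers $\gamma^{-i}/4$ with $0\le i<J$, so $u_j\in[\frac14,\frac12]$. Define
$$f(j,w)=u_j+\frac\eta{4(1+\gamma)}\langle w,\xi\rangle\in\Big[\frac18,\frac58\Big].$$
The calculation in (6) gives
$$f(j,w)-\gamma f(j',w')=\frac{(1-\gamma)\gamma^{-j}}{4t}\sum_{i\in T}(1+\xi_i).$$

Define $\rho$, $r_0$ and $r_1$ as in Appendix B, but let action $1$ at $\bar s$ pay $1/8$. A pair with successor $(j,w)$ receives the feature $(0,2u_j,w)/\sqrt2$. The optimal values are represented by $(\frac18,0,0)$ and $\big(\frac18,\frac1{\sqrt2},\frac{\sqrt2\,\eta}{4(1+\gamma)}\xi\big)$, both of which lie in $\mathbb B$. This gives (H1). Since $f(0,0)\ge1/4$, (H2) holds. The proof of (H3) is unchanged.

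**Part (iii).** As in [16, 17], we hide the last stage behind Bernoulli rewards with small means. Start from a $p$-hidden family from Appendix B or from part (i), and add a stage index $h\in\{0,\dots,L-1\}$ to the state. At stage $h<L-1$, the reward is $\gamma^hr(z)$. At stage $L-1$, it is Bernoulli with mean $\gamma^{L-1}Q^*(z)$.

Backward induction shows that the optimal undiscounted values at stage $h$ are $\gamma^hQ^*$ and $\gamma^hV^*$. Multiplying the features by $\gamma^h$ therefore preserves (H1), and (H2) is unchanged.

In the proof of Lemma 3.2, generate the Bernoulli rewards of the two runs from common uniform variables. Each query of the run on $r_0$ then receives a different answer under $r_1$ with probability at most $\max\{p,\gamma^{L-1}\}$. A correct learner thus needs
$$n\ge\tfrac13\min\{1/p,\ e^{(L-1)/H}\}.$$

For $L\ge H_0^2$, take $H=\sqrt L$ and the family used for Theorem 4.2(i). Then $\mu\ge\min\{d,A,\sqrt L\log2\}$ and $(L-1)/H\ge\sqrt L/2$, which proves the first claim. For smaller $L$, that claim is trivial after decreasing $c$.

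For the second claim, take $H=2d^2/A$ and the family used for Theorem 4.2(ii). Then $e^{(L-1)/H}\ge d^A$, and the bound follows. ∎

## E Additional Mathematical Background

The proofs use the following three published results.

**Fact E.1 (Kashin [11]; Garnaev and Gluskin [7]; see also [1] and [13, Chapter 10]).** There is a universal $C_1\ge1$ with the following property. Let $1\le m<M$, and let $G\in\mathbb R^{m\times M}$ have independent standard Gaussian entries. With probability at least $9/10$, every $w\in\ker G$ satisfies
$$\|w\|^2\le C_1\frac{\log(eM/m)}{m}\,\|w\|_1^2 .$$

**Fact E.2 (ε-net theorem for half-spaces [9, 2]).** There is a universal integer $C_2\ge1$ with the following property. Draw $C_2m$ independent standard Gaussian points in $\mathbb R^m$. With probability at least $9/10$, every open half-space of Gaussian measure at least $1/7$ contains one of them.

**Fact E.3 (Grünbaum [8]).** Let $\mathcal C\subset\mathbb R^d$ be a convex body. Every closed half-space containing its centroid contains at least a $1/e$ fraction of its volume. Consequently, a closed convex subset of $\mathcal C$ that excludes the centroid has volume at most $(1-1/e)\,\mathrm{vol}(\mathcal C)$.
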